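\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\DeclareMathOperator{\Approx}{SmallMemoryApprox}
\newcommand{\eps}{\varepsilon}

\title{Optimal Kolmogorov approximation of discrete random variables\\ in optimal time and memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Fried and Weiss showed how to replace a random variable with $n$ outcomes by a closest one, in the Kolmogorov distance, with at most $m$ outcomes, using $O(n^2m)$ time and $O(n^2)$ memory. Path-partitioning techniques reduce both bounds to $O(n)$. We give an exact randomized algorithm that needs far less memory. Working in place, it takes $O(n)$ expected time and $O(1)$ extra words. On a read-only table of the distribution function it takes $O(n(1+\log\log_S n))$ expected time with $O(S)$ words, for every $m$ and every $2\le S\le n$. We show that this trade-off is optimal, for every $S$, among comparison algorithms.
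\end{abstract}

\section{Introduction}

A distribution with many outcomes is often replaced by one with few, for example to keep tables small when estimating the probability that a schedule misses its deadline~\cite{CFW18,CW19,CGW24}. Compression is most needed when memory is scarce, yet the fastest known algorithms for optimal compression build structures as large as the table itself. This paper determines how much working memory the task requires.

As in Cohen, Fried and Weiss~\cite{CFW18}, the error of replacing $X$ by $X'$ is the Kolmogorov distance $d_K(X,X')=\sup_t|F_X(t)-F_{X'}(t)|$ between the cumulative distribution functions, and the size of a variable is the number of its outcomes.

\begin{definition}
An \emph{optimal $m$-approximation} of $X$ is a minimizer of $d_K(X,X')$ over the random variables $X'$ with at most $m$ outcomes.
\end{definition}

The input is the table of pairs $(x_i,c_i)$, where $x_1<\dots<x_n$ are the outcomes of $X$ and $c_i=F_X(x_i)$. Memory is counted in words of $O(\log n)$ bits. We do not count the table, the write-only output, or a constant number of registers for exact arithmetic on table entries. An arithmetic operation, a comparison, and the choice of a random integer each take constant time. Our algorithms always return an optimal approximation and always respect their memory bounds. Only their running times are random.

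Our contribution is given by the last three rows of the following table. Each holds for all $m$.

\begin{center}
\begin{tabular}{lll}
\toprule
& Time & Memory\\
\midrule
Cohen, Fried and Weiss~\cite{CFW18} & $O(n^2m)$ & $O(n^2)$\\
Path partitioning~\cite{Fre91,FZ17,FV11} & $O(n)$ & $O(n)$\\
\midrule
Read-only table (Theorem~\ref{thm:main}) & $O(n(1+\log\log_S n))$ expected & $O(S)$\\
\quad in particular & $O(n\log\log n)$ expected & $O(1)$\\
In place, table restored (Theorem~\ref{thm:inplace}) & $O(n)$ expected & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}

Thus $n^{\gamma}$ words suffice for linear time on a read-only table, for any fixed $\gamma>0$. Theorem~\ref{thm:lower} shows that no comparison algorithm achieves a better read-only trade-off. The in-place result also holds when the table lists the probability masses, which is the format of~\cite{CFW18}.

Section~\ref{sec:related} reviews earlier work and the ideas we borrow. Section~\ref{sec:alg} develops the algorithm and proves the upper bounds. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:discussion} lists limitations and open questions.

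\section{Related work}\label{sec:related}

Our starting point is~\cite{CFW18}, which reduces optimal approximation to a bottleneck path problem. We reuse that reduction (Lemma~\ref{lem:path}). The problem and its one-sided version were studied further by Cohen and Weiss~\cite{CW19} and by Cohen, Grinshpoun and Weiss~\cite{CGW22,CGW24}. The preprint~\cite{CGW22} works with the table of $F_X$ and proves an $O(n\log n)$ time bound by searching a sorted matrix. It also states a constant memory bound, although the listed procedure stores a set of submatrices whose size is not bounded there. A randomized binary search does give $O(n\log n)$ expected time in constant memory. Our results improve on this time bound with the same memory.

Except for the treatment of the two ends, the bottleneck problem is an instance of min-max partitioning of a path. Frederickson~\cite{Fre91} solved path partitioning in linear time (see Frederickson and Zhou~\cite{FZ17}), and Fournier and Vigneron~\cite{FV11} applied his method to fitting a step function to sorted points. Stout~\cite{Sto14} treats weighted points. These algorithms use linear memory, and we regard $O(n)$ time with $O(n)$ memory as the bound to beat. From Frederickson we take the idea of tabulating the parts of the input that no longer depend on the unknown optimum, so that feasibility tests become cheaper and cheaper.

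The trade-off we obtain is the one known for selection in read-only memory, a subject initiated by Munro and Paterson~\cite{MP80}. The randomized bound $\Theta(n\log\log_S n)$ for selection comes from Munro and Raman~\cite{MR96} and Chan~\cite{Cha10}, and our lower bound is a reduction to Chan's theorem. Step~2 below follows the pattern of selection by sampling~\cite{FR75,MR96}, with a two-point sample~\cite{CG89}. Lemma~\ref{lem:sample} is the standard record-counting argument of randomized optimization, as in~\cite{Cha99}. Storing bits by swapping pairs is a standard in-place technique~\cite{Mun86}, and the requirement to restore the input is that of~\cite{CMR14}.

Two things separate our problem from selection. First, the number of outcomes needed for a given error is not a sum of contributions of single entries, so sampling entries does not estimate it. Second, two errors that need almost the same number of outcomes can have many candidate values between them. Step~2 handles the first difficulty with an adaptive partition that is never stored. Steps~3 and~4 handle the second by cutting the input at narrow places and sampling only those candidates that change the behavior of a whole block.

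\section{An algorithm for optimal approximation in small memory}\label{sec:alg}

Throughout, $1\le m<n$, logarithms are binary, and $n$ exceeds a suitable absolute constant. Put $c_0=0$. We use the graph with vertices $0,\dots,n+1$ and an edge $(i,j)$ for every $i<j$.

\begin{definition}
The weight $w(i,j)$ is $c_{j-1}-c_i$ if $i=0$ or $j=n+1$, and $(c_{j-1}-c_i)/2$ otherwise. The weight of a path is the largest weight of its edges.
\end{definition}

\begin{lemma}[\cite{CFW18}]\label{lem:path}
The error of an optimal $m$-approximation is the least weight of a path from $0$ to $n+1$ with at most $m+1$ edges. An optimal $m$-approximation can be written out, in constant time per edge and constant memory, while such a lightest path is traversed.
\end{lemma}

\begin{proof}
Let $Y$ have at most $m$ outcomes and let $\eta=d_K(X,Y)$. Put $y_0=0$, $y_n=1$, and $y_i=F_Y(x_i)$ for $0<i<n$. Then $|y_i-c_i|\le\eta$ for all $i$. At most $m$ indices satisfy $y_i>y_{i-1}$. Take them as the inner vertices of a path. Each edge $(i,j)$ of this path has $y_i=y_{j-1}$, so $c_{j-1}-c_i\le2\eta$. If $i=0$ or $j=n+1$ the bound improves to $\eta$, because $y_0=c_0$ and $y_n=c_n$. The path therefore has weight at most $\eta$.

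Conversely, a lightest path has inner vertices $i_1<\dots<i_r$ with $1\le r\le m$, since $0,n,n+1$ is lighter than the single edge $(0,n+1)$. Let $F_{X'}$ be $0$ to the left of $x_{i_1}$, be $(c_{i_s}+c_{i_{s+1}-1})/2$ on $[x_{i_s},x_{i_{s+1}})$, and be $1$ from $x_{i_r}$ on. This function is nondecreasing. On each of its steps, the largest deviation from $F_X$ is the weight of the corresponding edge.
\end{proof}

Order the edges lexicographically by $(w(i,j),\,j-i,\,i)$. This is a strict total order in which \emph{an edge is larger than every edge nested in it}. The edges $(i,i+1)$ come first, ending with $(n,n+1)$. A \emph{threshold} is an edge $\eps\ge(n,n+1)$, and it is stored as two integers. We write $\eps^-$ for the predecessor of $\eps$. It is never computed, since ``$\le\eps^-$'' means ``$<\eps$''.

Let $g_\eps(i)=\max\{j>i:(i,j)\le\eps\}$, with $g_\eps(n+1)=n+1$. A move from $i$ to $g_\eps(i)$ is a \emph{jump}. For an interval $I=[u,v]$ of vertices, put $|I|=v-u$, and let $d_\eps(I)$ be the least number of edges in a path from $u$ to $v$ that uses only edges $\le\eps$. Put $K(\eps)=d_\eps([0,n+1])$. By Lemma~\ref{lem:path}, our task is to find
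\[
\eps^*=\min\{\eps:K(\eps)\le m+1\}.
\]

\begin{definition}
A \emph{bracket} is a pair $(\alpha,\beta)$ of thresholds with $\alpha<\eps^*\le\beta$. Its \emph{gap} is $\Delta=K(\alpha)-K(\beta)$, and the \emph{drift} of an interval $I$ is $\delta(I)=d_\alpha(I)-d_\beta(I)\ge0$. A threshold $\eps$ is \emph{inside} the bracket if $\alpha<\eps<\beta$. To \emph{test} it is to compute $K(\eps)$ and replace the appropriate end of the bracket by $\eps$.
\end{definition}

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] $g_\eps(i)$ is nondecreasing in $i$ and in $\eps$. The number $d_\eps([u,v])$ is the number of jumps needed to get from $u$ to a vertex $\ge v$, and it can be computed in $O(v-u+1)$ time with $O(1)$ words.
\item[(b)] If $[0,n+1]$ is cut into consecutive intervals $I_1,\dots,I_r$, then $0\le\sum_s d_\eps(I_s)-K(\eps)\le r-1$.
\item[(c)] Any $r$ intervals with disjoint interiors have total drift at most $\Delta+2r$.
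\item[(d)] $K(\eps^-)\le K(\eps)+1$ for every $\eps>(n,n+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Monotonicity in $\eps$ is clear. If $i<i'<g_\eps(i)$, then $(i',g_\eps(i))$ is nested in $(i,g_\eps(i))$, so $g_\eps(i')\ge g_\eps(i)$. The case $i'\ge g_\eps(i)$ is trivial. By induction the sequence of jumps stays ahead of any other path, and its last edge can be shortened to end at $v$. One scan finds these edges.

(b) For the first inequality, concatenate optimal paths for the intervals. For the second, subdivide an optimal path from $0$ to $n+1$ at the $r-1$ cutting points.

(c) Complete the intervals to a partition into at most $2r+1$ intervals, and apply (b) to $\alpha$ and to $\beta$.

(d) If a path uses the edge $\eps=(i,j)$, replace that edge by $(i,j-1)$ and $(j-1,j)$.
\end{proof}

Step~1 gives a search procedure that takes linear time whenever a test takes $O(n/\log^2n)$ time. Step~2 applies it to a cheap estimate of $K$ in order to reduce the gap. Step~3 shows that a small gap leaves few thresholds that matter, and Step~4 eliminates them. Step~5 assembles the algorithm.

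\subsection*{Step 1: Searching for a threshold in constant memory}

In this step the target $\theta$ is any threshold, and we maintain $\alpha<\theta\le\beta$. An \emph{item} is a set of edges. It is \emph{live} if it has an element strictly between $\alpha$ and $\beta$. To \emph{settle} an item is to move $\alpha$ and $\beta$ towards $\theta$ until the item is not live.

\begin{lemma}\label{lem:sample}
Draw $r$ times, uniformly and independently, from a list of $N$ items, and settle each drawn item that is live at its turn. In expectation, at most $2(1+\ln r)$ items are settled, and at most $2N/r$ items of the list remain live.
\end{lemma}

\begin{proof}
For an item, let $a$ be its largest element below $\theta$ and $b$ its smallest element that is at least $\theta$, with $a=-\infty$ or $b=\infty$ if there is none. The item is live exactly when $a>\alpha$ or $b<\beta$. So the $s$th draw can be live only if its $a$ is strictly larger, or its $b$ strictly smaller, than that of every earlier draw. By symmetry this has probability at most $2/s$. Summing over $s$ proves the first claim. Applying the bound to an imaginary $(r+1)$st draw proves the second.
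\end{proof}

\begin{lemma}\label{lem:search}
Let $U$ be an interval of $L$ vertices, and let $\alpha<\theta\le\beta$, where the unknown threshold $\theta$ has both endpoints in $U$. Suppose that for $\alpha<\eps<\beta$ we can decide whether $\eps\ge\theta$ in time $\tau\ge1$. Then $\theta$ can be found in expected time $O(L+\tau\log^2n)$, with $O(1)$ words in addition to those of the decision procedure.
\end{lemma}

\begin{proof}
The items are the rows $\{(i,j):j\in U,\ j>i\}$ for $i\in U$. Rows are sorted. Hence binary search checks whether a row is live in $O(\log n)$ time, and settles it with $O(\log n)$ decisions. Apply Lemma~\ref{lem:sample} with $r=\lceil L/\log n\rceil$. In expectation, $O(\log n)$ rows are settled and $O(\log n)$ remain live.

Next go through all rows in increasing order, settling the live ones. To recognize them, keep a pointer to the first $j\in U$ with $(i,j)>\alpha$, and compare this edge with $\beta$. Both $i$ and $\alpha$ only increase, so by Lemma~\ref{lem:basic}(a) the pointer moves $O(L)$ times in total. At the end no row is live, and so $\beta=\theta$.
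\end{proof}

When we use this lemma as a subroutine, it works on its own copy of $\alpha$ and $\beta$.

\subsection*{Step 2: Finding a bracket with a small gap}

\begin{proposition}\label{prop:gap}
Given a bracket with gap $\Delta\ge\log^{13}n$, one can compute, in $O(n)$ expected time and with $O(1)$ words, a bracket contained in it whose gap is at most $\Delta^{5/6}$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
We estimate $G(\eps)=K(\eps)-K(\beta)$ for $\alpha\le\eps\le\beta$.

\emph{The pieces.} Let $2^p$ be the least power of two that is at least $n+1$. Consider the complete binary tree of dyadic subintervals of $[0,2^p]$, down to length one. A node stands for its interval with both endpoints clipped at $n+1$. Put $D=\Delta^{1/3}\ge4$. Call a node \emph{heavy} if it, or one of its descendants, has drift greater than $D$. The root is heavy and the leaves are not. A \emph{piece} is a node that is not heavy and has a heavy parent. The pieces partition $[0,n+1]$, and each has drift at most $D$.

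If one level contains $h$ heavy nodes, Lemma~\ref{lem:basic}(c) gives $hD\le\Delta+2h$, so $h\le2\Delta/D$. The number of pieces is therefore $N=O(\Delta^{2/3}\log n)$, which is $O(\Delta)$. We do not store the pieces. Whether a node of unclipped length $\ell$ is a piece can be decided in $O(\ell\log n)$ time with $O(1)$ words, by computing the drift of its parent and of each descendant of its parent.

\emph{The sample.} Find a prime $P$ between $2^{p+1}$ and $2^{p+2}$. Trial division of random candidates does this in $O(\sqrt n\log n)$ expected time. Number the nodes $1,\dots,2^{p+1}-1$ level by level. Put $r=\lceil P/\log^4n\rceil$ and $\rho=r/P$. Choose residues $a$ and $b\ne0$ modulo $P$ uniformly and independently, and sample the nodes whose numbers lie in $\{a+bs\bmod P:0\le s<r\}$. Each node is sampled with probability $\rho$. Two distinct nodes are both sampled with probability $r(r-1)/(P(P-1))\le\rho^2$. Define
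\[
\widehat G(\eps)=\frac1\rho\sum_{\text{sampled pieces }I}\bigl(d_\eps(I)-d_\beta(I)\bigr).
\]
This function is nonincreasing and vanishes at $\beta$. From $a$ and $b$ it can be evaluated with $O(1)$ words in time $\tau=O((r+\Lambda)\log n)$, where $\Lambda$ is the total unclipped length of the sampled nodes. Since $\mathbb E\Lambda=O(\rho n\log n)$, we have $\mathbb E\tau=O(n/\log^2n)$.

\emph{Accuracy.} Fix $\eps$. By Lemma~\ref{lem:basic}(b), $|\mathbb E\widehat G(\eps)-G(\eps)|<N$. The terms of the sum are nonnegative and the sampling indicators have nonpositive covariances, so
\[
\operatorname{Var}\widehat G(\eps)\le\frac1\rho\sum_{\text{pieces }I}\delta(I)^2\le\frac{D(\Delta+2N)}{\rho}=O(\Delta^{4/3}\log^4n).
\]
Put $E=\lceil C\Delta^{2/3}\log^2n\rceil$ for a large absolute constant $C$. By Chebyshev's inequality, $|\widehat G(\eps)-G(\eps)|<E$ with probability at least $7/8$.

For an integer $y$ with $E\le y\le\Delta-E$, let $\theta_y$ be the first threshold above $\alpha$ with $\widehat G(\theta_y)\le y$. Lemma~\ref{lem:search}, applied conditionally on $a$ and $b$, finds $\theta_y$ in $O(n)$ expected time overall. By Lemma~\ref{lem:basic}(d) there are thresholds $\eps'<\eps''$ in $[\alpha,\beta]$, independent of the sample, with $G(\eps')=y+E$ and $G(\eps'')=y-E$. With probability at least $3/4$ we have $\widehat G(\eps')>y>\widehat G(\eps'')$. In that case $\eps'<\theta_y\le\eps''$, and so $|G(\theta_y)-y|\le E$.

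\emph{The new bracket.} Let $q=m+1-K(\beta)$. Then $0\le q<\Delta$, and $\eps\ge\eps^*$ exactly when $G(\eps)\le q$. Compute $\theta_y$ for those of $y=q+E+1$ and $y=q-E$ that lie in $[E,\Delta-E]$. Then test each of them that is inside the current bracket, in $O(n)$ time. With probability at least $1/2$, all computed thresholds satisfy $|G(\theta_y)-y|\le E$. The new lower end then has $G\le q+2E+1$, and the new upper end has $G\ge q-2E$. If a value of $y$ was omitted, the old end already satisfies the corresponding inequality. The new gap is at most $4E+1$, which is at most $\Delta^{5/6}$ because $\Delta^{1/6}\ge\log^{13/6}n$.
\end{proof}

\subsection*{Step 3: Cutting the graph into blocks}

For this step and the next, fix an integer $T$ with $\log^{13}n\le T\le n^{1/4}$ and a bracket $(\alpha_0,\beta_0)$ with gap at most $T$. All thresholds lie in $[\alpha_0,\beta_0]$, and drifts refer to this bracket. Put $J=\lceil3\log\log n\rceil$, so that $2^J=\Theta(\log^3n)$. Divide the vertices into $T$ consecutive \emph{chunks} of nearly equal size.

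\begin{definition}
A vertex $u$ with $0<u\le n$ has \emph{window} $W(u)=[u,g_{\beta_0}(u)]$ and \emph{class} $\min\{J,\lfloor\log(g_{\beta_0}(u)-u)\rfloor\}$. For $u\in\{0,n+1\}$ the window is $\{u\}$ and the class is $0$.

A vertex of class less than $J$ is a \emph{cut} if its class is smaller than that of every earlier vertex of its chunk, or smaller than that of every later vertex of its chunk. In particular, $0$ and $n+1$ are cuts. A \emph{block} is the interval between two consecutive cuts. It is \emph{local} if both ends lie in one chunk, and then its class is the larger of the classes of its ends. Every other block has class $J$.
\end{definition}

\begin{lemma}\label{lem:blocks}
There are at most $3T$ blocks of each class. In a block of class $j$, every inner vertex has class at least $j$, and the window of each end has at most $2^{j+1}$ vertices. The cuts of one chunk can be listed in $O(n/T)$ time with $O(1)$ words.
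\end{lemma}

\begin{proof}
Within a chunk, the cuts of the first kind have strictly decreasing classes and end at the first occurrence of the least class. The cuts of the second kind start at its last occurrence and have strictly increasing classes. A local block thus joins two consecutive cuts of the same kind, or joins those two occurrences. In each case no inner vertex has a smaller class than either end, and each case occurs at most once per class and chunk.

The first and last vertices of class less than $J$ in a chunk are cuts. So all inner vertices of a nonlocal block have class $J$, and there are fewer than $T$ such blocks. A cut of class $j'$ has $j'<J$, so its window has at most $2^{j'+1}$ vertices.

To list the cuts, scan the chunk once in each direction, keeping the least class seen so far and the pointer $\min\{g_{\beta_0}(u),u+2^J\}$. The pointer is monotone in $u$, so each scan takes $O(n/T+2^J)=O(n/T)$ time.
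\end{proof}

\begin{definition}
Let $I=[u,v]$ be a block of class $j$. Its \emph{entries} are the vertices of $W(u)$. The \emph{run} from an entry $e$ at threshold $\eps$ makes jumps until it is at a vertex $z\ge v$. If this takes $h\ge0$ jumps, the \emph{result} of the run is
\[
o_\eps(I,e)=(z-v)-2^{j+1}h.
\]
The \emph{summary} of $I$ at $\eps$ is the list of the results for all entries.
\end{definition}

\begin{lemma}\label{lem:runs}
Let $I=[u,v]$ be a block of class $j$.
\begin{enumerate}
\item[(a)] Every run ends in $W(v)$. Its result determines $z$ and $h$, and is nondecreasing in $\eps$.
\item[(b)] One run takes $O((j+1)(|I|/2^j+T))$ time and $O(1)$ words. This time is $O(n/T)$ for a local block and $O(n/\log^2n)$ for every block.
\item[(c)] A summary of a local block can be computed in $O(|I|+2^JT)$ time with $O(2^J)$ words.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $v=n+1$ then $z=v$. Otherwise, either $z=e\le g_{\beta_0}(u)$ or $z\le g_\eps(v-1)$, and both bounds are at most $g_{\beta_0}(v)$. Hence $0\le z-v<2^{j+1}$, and the result determines $z$ and $h$. Raising $\eps$ either decreases $h$, or keeps $h$ and does not decrease $z$.

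(b) At threshold $\beta_0$, a jump from an inner vertex has length at least $2^j$. With Lemma~\ref{lem:basic}(c), this gives
\begin{equation}\label{eq:jumps}
h\le d_{\alpha_0}(I)\le d_{\beta_0}(I)+T+2\le|I|/2^j+T+4.
\end{equation}
Doubling search finds a jump of length $\ell$ in time $O(1+\log\ell)$, which is $O(j+1+\ell/2^j)$. The lengths add up to at most $|I|+2^{j+1}$, and the bound follows. The two special cases use $T\le n^{1/4}$ and $2^J\ge\log^3n$.

(c) Let $f=\max W(u)$. A run makes at most $2^{j+1}$ jumps from vertices $\le f$. These jumps can be made separately for all entries in $O(4^J\log n)=O(2^JT)$ time. If $v\le f$, this completes the runs. Otherwise, stop each run at its first vertex beyond $f$, and sort these vertices as $p_1\le\dots\le p_R$, where $R\le2^{j+1}$ is the number of entries.

We have $p_R\le g_\eps(f)\le g_\eps(p_1)$. So the sequence continued by $p_{s+R}=g_\eps(p_s)$ is nondecreasing, and each run occupies one residue class of indices modulo $R$. Generate the sequence with a first-in first-out queue of $R$ terms and a single pointer that only moves right. Stop when the first term in the queue is at least $v$. The queue then holds the last vertices of all runs, and their indices give the numbers of jumps. The pointer moves at most $|I|+2^{j+1}$ times. By~\eqref{eq:jumps}, the number of terms is $O(|I|+2^jT)$.
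\end{proof}

By part (a), the end of a run is an entry of the next block. Thus $K(\eps)$ can be computed from one result per block.

\begin{definition}
An \emph{event} is a triple $(I,e,y)$ of a block, an entry and an integer with $o_{\alpha_0}(I,e)<y\le o_{\beta_0^-}(I,e)$. Its \emph{threshold} is the first $\eps$ with $o_\eps(I,e)\ge y$.
\end{definition}

We treat an event as an item whose only element is its threshold. For a bracket $(\alpha,\beta)$ contained in $(\alpha_0,\beta_0)$, the event is live exactly when $o_\alpha(I,e)<y\le o_{\beta^-}(I,e)$, and one test settles it. A block has no live event exactly when its summaries at $\alpha$ and at $\beta^-$ agree. In that case the same summary holds for every threshold inside the bracket.

\begin{lemma}\label{lem:events}
The blocks of class $j$ have $O(4^jT)$ events in total. The threshold of an event can be computed with $O(1)$ words in expected time $O(n)$, and in expected time $O(n\log^2n/T)$ if its block is local.
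\end{lemma}

\begin{proof}
An entry $e$ of a block $[u,v]$ of class $j$ has at most $2^{j+1}(\delta([e,v])+1)$ events, where the drift is read as $0$ if $e\ge v$. In each of the at most $3T$ blocks of class $j$, choose an entry that maximizes this drift. The chosen intervals have disjoint interiors, so their drifts sum to at most $7T$ by Lemma~\ref{lem:basic}(c). A block has at most $2^{j+1}$ entries, so there are at most $4^{j+1}\cdot10T$ events.

If $\theta$ is the threshold of an event, the runs at $\theta$ and at $\theta^-$ differ, so the former uses the edge $\theta$. Hence $\theta$ has both endpoints in $[u,\max W(v)]$. Apply Lemma~\ref{lem:search} to this interval, with one run as the decision procedure.
\end{proof}

\subsection*{Step 4: Finding $\eps^*$ when the gap is small}

We give two procedures. The first stores summaries and takes linear time.

\begin{proposition}\label{prop:linear}
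Given $(\alpha_0,\beta_0)$, one can find $\eps^*$ in $O(n)$ expected time with $O(T\log^3n)$ words.
\end{proposition}

\begin{proof}
Store the cuts, and the summaries of all local blocks at $\alpha_0$ and at $\beta_0^-$. This takes $O(n+J2^JT^2)=O(n)$ time and $O(2^JT)$ words. These summaries describe all events of local blocks. By scanning them we can draw a uniformly random event of the blocks of class at most $t$, for any $t<J$, in $O(2^JT)$ time.

At first all blocks are \emph{open}. A block is \emph{closed} once we have stored a summary that is valid inside the whole current bracket. A test looks up the results of closed blocks and makes one run in each open block. For $t=0,\dots,J-1$ perform the following stage.
\begin{enumerate}
\item[(i)] Draw $8^t$ events independently from all events of the blocks of class at most $t$, if there are any. For each, compute its threshold, and test the threshold if it is inside the current bracket.
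\item[(ii)] For every open block of class at most $t$, compute its summaries at the current $\alpha$ and $\beta^-$. If they agree, close the block.
\end{enumerate}
After the last stage, find $\eps^*$ by Lemma~\ref{lem:search}, applied to all vertices.

Let $Z_t$ be the total length of the open blocks of class less than $t$ after stages $0,\dots,t-1$, so $Z_0=0$. By Lemmas~\ref{lem:sample} and~\ref{lem:events}, part (i) of stage $t$ leaves $O(4^tT/8^t)$ live events in blocks of class at most $t$, in expectation. Each of these blocks that stays open has a live event and has length $O(n/T)$. Therefore
\[
\mathbb EZ_t=O(n/2^t)\qquad(0\le t\le J).
\]
The function $(j+1)/2^j$ is nonincreasing on the nonnegative integers. By Lemma~\ref{lem:runs}(b), a test in stage $t$, or in the final search if $t=J$, therefore takes time
\[
\tau_t=O\bigl(Z_t+(t+1)n/2^t+J^2T^2\bigr),\qquad\text{so}\qquad\mathbb E\tau_t=O\bigl((t+1)n/2^t\bigr).
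\]

We now add up the costs. Conditionally on all earlier stages, stage $t$ makes $O(t+1)$ tests in expectation, by Lemma~\ref{lem:sample}. These tests cost $\sum_tO((t+1)^2n/2^t)=O(n)$ in total. Fewer than $8^J=O(\log^9n)$ events are drawn, and each costs $O(n\log^2n/T)$ to draw and evaluate, which is $O(n)$ in total. Part (ii) of stage $t$ costs $O(Z_t+L_t+J2^JT^2)$, where $L_t$ is the total length of the blocks of class $t$. As $\sum_tL_t\le n+1$, these costs also sum to $O(n)$ in expectation. Finally, $\mathbb E\tau_J=O(n/\log^2n)$, so the last search takes $O(n)$ expected time.
\end{proof}

The second procedure stores no summaries. It uses the fact that, for small $T$, events have very short names.

\begin{proposition}\label{prop:constant}
If $T=\lceil\log^{13}n\rceil$, then given $(\alpha_0,\beta_0)$ one can find $\eps^*$ in $O(n\log\log n)$ expected time with $O(1)$ words.
\end{proposition}

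\begin{proof}
We can enumerate the blocks from left to right by listing the cuts of a chunk anew whenever the next cut is needed. A chunk has at most $2J$ cuts, so this takes $O(nJ)$ time. A \emph{pass} enumerates the blocks and makes the runs at the current $\alpha$ and $\beta^-$ from each entry, one at a time. It thereby enumerates the live events. It uses $O(1)$ words, and by Lemma~\ref{lem:runs}(b) it takes $O(nJ+J^22^JT^2)=O(nJ)$ time.

There are $O(4^JT)=O(\log^{19}n)$ events. A cut is named by its chunk and its position in the list produced for that chunk. An event $([u,v],e,y)$ is named by the names of $u$ and $v$ and by the numbers $e-u$ and $y-o_{\alpha_0}([u,v],e)$. Such a name has $O(\log\log n)$ bits. From the name, two chunk listings and three runs recover the event and decide whether it is live, in $O(n/\log^2n)$ time.

Put $r=\lceil\sqrt{\log n}\,\rceil$ and repeat the following round. Count the live events in one pass, and stop if there are none. Draw $r$ independent uniform ranks among them, and convert the ranks to names in a second pass. All ranks and names together occupy $O(\log n)$ bits, that is, $O(1)$ words. Then go through the drawn events in the order of drawing. For each that is still live, compute its threshold and test it, in $O(n)$ expected time.

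By Lemma~\ref{lem:sample}, a round takes $O(nJ+n\log r)=O(n\log\log n)$ expected time and multiplies the expected number of live events by at most $2/r$. A live event thus survives $k$ rounds with probability $O((2/r)^k\log^{19}n)$, and the expected number of rounds is $O(1)$. When no event is live, every block has the same summary at $\alpha$ and at $\beta^-$. Then $K(\beta^-)=K(\alpha)>m+1$, so $\eps^*=\beta$.
\end{proof}

\subsection*{Step 5: Assembling the algorithm}

Algorithm~\ref{alg:main} takes a memory parameter $S$. It reduces the gap until one of the procedures of Step~4 fits in the available memory.

\begin{algorithm}[ht]
\DontPrintSemicolon
$T\gets\max\{\lceil\log^{13}n\rceil,\lfloor S^{1/4}\rfloor\}$, \ $\alpha\gets(n,n+1)$, \ $\beta\gets(0,n+1)$\;
\lWhile{$K(\alpha)-K(\beta)>T$}{shrink $(\alpha,\beta)$ by Proposition~\ref{prop:gap}}
\lIf{$T\log^3n\le S$}{find $\eps^*$ by Proposition~\ref{prop:linear}}
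\lElse{find $\eps^*$ by Proposition~\ref{prop:constant}}
Follow the jumps at $\eps^*$ from $0$ to $n+1$ and write out the variable of Lemma~\ref{lem:path}\;
\caption{$\Approx(X,m,S)$}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $1\le m<n$ and $2\le S\le n$, $\Approx(X,m,S)$ returns an optimal $m$-approximation of $X$. It does not modify the input, uses $O(S)$ words, and runs in expected time $O(n(1+\log\log_Sn))$.
\end{theorem}

\begin{proof}
The initial pair is a bracket, since $K(\alpha)=n+1$ and $K(\beta)=1$. If $T=\lfloor S^{1/4}\rfloor$, then $T\log^3n\le T^2\le S$. So line~4 is reached only when $T=\lceil\log^{13}n\rceil$, as Proposition~\ref{prop:constant} requires. Either procedure returns $\eps^*$, whatever the random choices. The order on edges refines the order of weights, so the path in line~5 is a lightest one with at most $m+1$ edges. The output is optimal by Lemma~\ref{lem:path}.

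The gap starts at $n$ and never increases. Conditionally on the past, each iteration of line~2 takes $O(n)$ expected time, and with probability at least $1/2$ it multiplies the logarithm of the gap by at most $5/6$. Line~2 therefore takes $O(n(1+\log\log_Tn))$ expected time, and $\log\log_Tn\le\log\log_Sn+O(1)$. Lines~3 and~5 take $O(n)$ expected time. Line~4 takes $O(n\log\log n)$ expected time, but it is reached only when $S=O(\log^{16}n)$, and then $\log\log_Sn=\Theta(\log\log n)$. The memory bound follows from the condition in line~3.
\end{proof}

If rows of the table may be exchanged temporarily, the table itself can hold the working memory.

\begin{theorem}\label{thm:inplace}
An optimal $m$-approximation of $X$ can be computed in place, in $O(n)$ expected time with $O(1)$ extra words, so that the table is restored at the end. The sorted table may list either the values of $F_X$ or the probability masses.
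\end{theorem}

\begin{proof}
If the table lists masses, replace them by their prefix sums, and take differences again at the end. Each pair of rows $2s-1,2s$ stores one bit, which is $1$ if the two rows are exchanged. Reading or writing a bit takes constant time, and so does reading any $c_i$.

Run Algorithm~\ref{alg:main} with $S=\lceil\sqrt n\,\rceil$. It takes $O(n)$ expected time and has $T=O(n^{1/8})$. Only Proposition~\ref{prop:linear} needs more than $O(1)$ words. Its data are integers that occupy $o(n)$ bits, and we keep them in the table, at a cost of $O(\log n)$ per access to a word. Chunk scans and individual runs use only $O(1)$ words. So, leaving aside the queue of Lemma~\ref{lem:runs}(c), the expected number of accesses to stored words is $T\log^{O(1)}n$, and they cost $o(n)$ time.

The queue holds consecutive terms of a nondecreasing sequence. Keep its first and last terms in ordinary words, and keep the successive differences in unary, with separators, in a circular buffer of bits. For a local block, $O(n/T)$ bits suffice. Each bit is appended once and removed at most once. The number of appended bits is at most the number of terms plus the total increase of the sequence, so the bound of Lemma~\ref{lem:runs}(c) is unchanged. A final scan puts all pairs back in order.
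\end{proof}

\section{A matching lower bound}\label{sec:lower}

A \emph{comparison algorithm} learns about its read-only input only by comparing two weights $w(i,j)$ and $w(i',j')$, and it outputs the vertices of a lightest path with at most $m+1$ edges. Apart from writing out the final probabilities, Algorithm~\ref{alg:main} is of this kind, as is the bottleneck path computation of~\cite{CFW18}.

We use the following theorem of Chan~\cite{Cha10}: every randomized comparison-based algorithm that finds the median of $N$ elements in a read-only array, with $s$ bits of extra space, takes $\Omega(N\log\log_sN)$ expected time.

\begin{theorem}\label{thm:lower}
Let $n=2N+1$, $m=N+1+\lceil N/2\rceil$ and $2\le S\le n$. Every always-correct randomized comparison algorithm that uses $O(S)$ words takes $\Omega(n(1+\log\log_Sn))$ expected time on some input.
\end{theorem}

\begin{proof}
Let $a_1,\dots,a_N$ be distinct elements whose median we seek. Only their order matters, so we may regard them as positive numbers with sum less than $1/2$. Let the masses of $X$ be proportional to
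\[
4^0,\ a_1,\ 4^1,\ a_2,\ \dots,\ a_N,\ 4^N.
\]
Normalization does not affect comparisons, so we ignore it. Call the powers of four \emph{large} and the other masses \emph{small}.

Twice the weight of an edge is $\kappa$ times the mass it skips, where $\kappa\in\{1,2\}$. The integer part of this number is $\kappa$ times the sum of the skipped large masses, and is known without reading the input. If two edges have different integer parts, their comparison is decided. If both integer parts are zero, each edge skips either nothing or one small mass, in the latter case with $\kappa=1$. If the integer parts are equal and nonzero, their base-four digits show that the edges have the same $\kappa$ and skip the same large masses. They can then differ only in the two small masses adjacent to this range. In every case, at most one comparison between the $a_i$ decides the comparison of the weights.

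A path that skips a large mass has weight at least $1/2$. The weight of a path that visits all large masses is half the largest skipped $a_i$, which is less than $1/4$. The lightest path with at most $m$ inner vertices therefore visits exactly the large masses and the $\lceil N/2\rceil$ largest $a_i$. The least $a_i$ that it visits is a median. We can track this element as the path is output, with $O(N)$ comparisons and $O(1)$ words.

Chan's theorem now applies with $s=O(S\log n)$. If $S\ge\log n$, then $\log\log_sN\ge\log\log_Sn-O(1)$. Otherwise both quantities are $\Theta(\log\log n)$. Together with the $N-1$ comparisons that any median algorithm needs, this proves the claim.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

An optimal Kolmogorov approximation can be computed in place in linear expected time. On a read-only table it has, for comparison algorithms, the same time--memory trade-off as finding a median. In particular, such algorithms achieve linear time for all $m$ exactly when they have $n^{\Omega(1)}$ words. The search for $\eps^*$ used only that the weights are monotone under nesting and vanish on the edges $(i,i+1)$. The read-only bound therefore holds for every min-max partitioning problem whose costs have these properties and can be evaluated in constant time.

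The results are asymptotic. We have not tuned the powers of $\log n$, and we report no experiments. Our algorithms are randomized, whereas Frederickson's linear-memory method is deterministic, and we do not know the deterministic trade-off. The lower bound concerns comparison algorithms and $m$ proportional to $n$. Some restriction on $m$ is necessary: with doubling search, Lemma~\ref{lem:search} alone gives linear expected time and constant memory for $m\le n/\log^3n$. Finally, the best trade-off remains open for a read-only table of masses, where a weight cannot be evaluated in constant time.

\end{document}
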